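# A Characterization of Limiting Normal Operators in Separable Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** Aussel and Pištěk proved that the limiting normal operator of a lower semicontinuous quasiconvex function on $\mathbb R^m$ is quasimonotone and outer semicontinuous. We complete their theorem to an equivalence. On a separable Hilbert space, a cone-valued operator is the limiting normal operator of a real-valued lower semicontinuous quasiconvex function if and only if it is quasimonotone, outer semicontinuous and has no one-way loop. The last condition concerns closed polygons and involves only the graph of the operator. Neither maximality nor convexity of the values is assumed. A second characterization, by unions of normal cone maps, holds in a Banach space exactly when the space is separable.

**Keywords** Quasiconvex function · Limiting normal operator · Quasimonotonicity · Integration

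**Mathematics Subject Classification** 49J52 · 47H05 · 26B25

## 1 Introduction

First order information on a quasiconvex function is carried by the normal cones to its sublevel sets. Borde and Crouzeix [5] studied operators built from these cones, and the adjusted normal operator of [2] was designed to combine quasimonotonicity with semicontinuity. Aussel and Pištěk [3] then introduced the limiting normal operator $N_f^l$, which is local and admits calculus rules. Their central result [3, Theorem 3] shows that $N_f^l$ is quasimonotone and outer semicontinuous for every lower semicontinuous quasiconvex $f:\mathbb R^m\to\mathbb R$.

These two properties do not characterize limiting normal operators. The closest result in the converse direction is due to De Pascale and Pegon [8, Theorem A], following their work [7] on the regular case. They prove that, on a separable Banach space, an operator is cyclically quasimonotone if and only if it is *contained* in the normal operator of a lower semicontinuous quasiconvex function. They obtain *equality* for maximal cyclically quasimonotone operators in finite dimension. Such operators never take the value $\{0\}$, whereas $N_f^l$ does so inside every flat part of $f$.

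The purpose of this paper is to determine exactly which operators are equal to some $N_f^l$. We find a third property of $N_f^l$, the absence of one-way loops. On a separable Hilbert space, and in particular on $\mathbb R^m$, the three properties together are necessary and sufficient (Theorem 2). Cyclic quasimonotonicity and convexity of the values then come as consequences. In Banach spaces we prove a less explicit characterization, for which separability is necessary and sufficient (Theorem 1).

Our loop condition is modelled on Ville's axiom, which Hurwicz and Richter [12] used to integrate smooth, nowhere vanishing fields. Here the operator may be multivalued and may vanish on large sets. We handle this by a normalized form of Minty's parametrization [14], which turns the operator into a continuous field on a closed set.

The paper is arranged as follows. Section 2 fixes notation and recalls the tools we need. Section 3 contains the two characterizations. Section 4 derives rules for unions and limits of limiting normal operators. Section 5 compares the loop condition with cyclic quasimonotonicity.

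## 2 Preliminaries

Throughout, $X$ is a real Banach space and $H$ is a real Hilbert space, identified with its dual. Operators $T:X\rightrightarrows X^*$ are identified with their graphs. We call $T$ *cone-valued* if every $T(x)$ contains $0$ and is stable under multiplication by positive numbers. The operator $T$ is said to be:

- *quasimonotone* if there are no $(x,p),(y,q)\in T$ with $\langle p,y-x\rangle>0$ and $\langle q,x-y\rangle>0$;
- *cyclically quasimonotone* if there is no finite cycle $(x_j,p_j)\in T$, $j\in\mathbb Z/n\mathbb Z$, with $\langle p_j,x_{j+1}-x_j\rangle>0$ for all $j$;
- *outer semicontinuous* if its graph is norm closed;
- *$*$-outer semicontinuous* if $(x,p)\in T$ whenever a net $(x_i,p_i)$ in $T$ satisfies

$$\|x_i-x\|\to0,\qquad p_i\to p\ \text{ weakly}^*,\qquad \langle p_i,x_i-x\rangle\to0. \tag{1}$$

The last property implies outer semicontinuity, and the two agree in finite dimension.

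The *normal cone map* of a nonempty closed convex set $C$ is
$$N_C=\{(x,p):x\in C,\ \langle p,y-x\rangle\le0\ \ \forall y\in C\}.$$
These maps are exactly the maximal monotone operators whose nonempty values contain $0$; see [13, Theorem 2.1].

Let $\mathcal Q(X)$ be the class of lower semicontinuous quasiconvex functions $f:X\to\mathbb R$. Put $S_f(x)=[f\le f(x)]$ and $N_f(x)=N_{S_f(x)}(x)$. Following [3], define
$$S_f^l(x)=\operatorname*{Liminf}_{y\to x}S_f(y),\qquad N_f^l(x)=N_{S_f^l(x)}(x).$$
By a *limiting normal operator* we mean $N_f^l$ for some $f\in\mathcal Q(X)$. The formula of [3, Theorem 1] remains valid in $X$:

$$S_f^l(x)=\begin{cases}\overline{[f<f(x)]}&\text{if }x\in\overline{[f<f(x)]},\\ [f\le f(x)]&\text{otherwise.}\end{cases} \tag{2}$$

Indeed, lower semicontinuity places $S_f^l(x)$ between these two sets. In the first case one tests the inner limit along a sequence $y_k\to x$ with $f(y_k)<f(x)$. In the second case $S_f(y)\supset S_f(x)$ for $y$ near $x$.

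We use three classical facts.

**(F1)** (Brøndsted–Rockafellar [6]) Let $C$ be closed and convex, $a\in C$, $\varepsilon>0$, and suppose $\langle q,y-a\rangle\le\varepsilon^2$ for all $y\in C$. Then there is $(x',p')\in N_C$ with $\|x'-a\|\le\varepsilon$ and $\|p'-q\|\le\varepsilon$.

**(F2)** (Ekeland [10]) Let $\phi$ be continuous and bounded below on a closed set $C$, and let $a\in C$. Then some $x'\in C$ with $\phi(x')\le\phi(a)$ minimizes $\phi+\frac12\|\cdot-x'\|$ over $C$.

**(F3)** (Edelstein [9]) The points of $H$ having a nearest point in a given nonempty closed set are dense in $H$.

## 3 Characterization of Limiting Normal Operator

### 3.1 Chains of Convex Sets

A *chain* is a family $\mathcal C$ of nonempty closed convex sets that contains $X$ and is totally ordered by inclusion. It is *complete* if, for every nonempty subfamily, it contains the closure of the union, and also the intersection whenever the latter is nonempty. Put $N_{\mathcal C}=\bigcup_{C\in\mathcal C}N_C$.

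For a complete chain and $x\in X$, let $C(x)$ be the smallest member containing $x$. Let $A(x)$ be the closure of the union of the members not containing $x$; it is either empty or a member. Then
$$N_{\mathcal C}(x)=N_{C(x)}(x),\qquad A(x)\subset C(x),$$
and $A(x)=C(x)$ if $x\in A(x)$.

The construction in part (ii) of the next lemma is the usual one for Rader's representation theorem [15].

**Lemma 1** (Functions and chains)

(i) *For $f\in\mathcal Q(X)$, let $\mathcal C_f$ consist of $X$ and the nonempty sets among $[f\le t]$ and $\overline{[f<t]}$, $t\in\mathbb R$. Then $\mathcal C_f$ is a complete chain, $C(x)=S_f^l(x)$, and $N_f^l=N_{\mathcal C_f}$.*

(ii) *If $X$ is separable and $\mathcal C$ is a complete chain, then $N_{\mathcal C}=N_g^l=N_g$ for some $g\in\mathcal Q(X)$.*

*Proof* (i) For $t<t'$ we have $\overline{[f<t]}\subset[f\le t]\subset\overline{[f<t']}$. If a subfamily has no largest member, its union is $[f<t]$, where $t\le+\infty$ is the supremum of its levels. If it has no smallest member, its intersection is $[f\le t]$, where $t\ge-\infty$ is the infimum of its levels. Hence $\mathcal C_f$ is complete, and (2) gives $C(x)=S_f^l(x)$.

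(ii) Take a countable base $(U_n)_{n\ge1}$ of open sets and put
$$\varphi(C)=\sum_{n:\,U_n\cap C\ne\emptyset}2^{-n},\qquad g(x)=\varphi(C(x)).$$
The function $\varphi$ is strictly increasing on $\mathcal C$, so $S_g(x)=C(x)$ and $N_g=N_{\mathcal C}$.

For nonempty $\mathcal A\subset\mathcal C$ we have $\varphi(\overline{\bigcup\mathcal A})=\sup_{\mathcal A}\varphi$, because finitely many open sets meeting $\overline{\bigcup\mathcal A}$ all meet one member of $\mathcal A$. Thus a nonempty set $[g\le t]$ is the largest member of $\mathcal C$ with $\varphi\le t$. It follows that $g\in\mathcal Q(X)$ and, by completeness, that $\mathcal C_g\subset\mathcal C$. Therefore $N_g\subset N_g^l=N_{\mathcal C_g}\subset N_{\mathcal C}=N_g$. □

The first assertion below is [8, Proposition 2.5].

**Lemma 2** *For a complete chain $\mathcal C$, the operator $N_{\mathcal C}$ is cyclically quasimonotone and $*$-outer semicontinuous.*

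*Proof* Given a cycle $(x_j,p_j)\in N_{\mathcal C}$, choose $j$ for which $C(x_j)$ is largest. Then $\langle p_j,x_{j+1}-x_j\rangle\le0$.

Now let $(x_i,p_i)\in N_{\mathcal C}$ satisfy (1). If $y\in C(x_i)$ eventually, then $\langle p_i,y-x\rangle\le\langle p_i,x_i-x\rangle$ eventually, and so
$$\langle p,y-x\rangle\le0. \tag{3}$$
A member not containing $x$ eventually misses $x_i$, and is then contained in $C(x_i)$. Hence (3) holds on $A(x)$. If $x\in A(x)$, then $A(x)=C(x)$ and we are done. Otherwise $x_i\notin A(x)$ eventually. This forces $x\in C(x_i)$, hence $C(x)\subset C(x_i)$, and (3) again holds on $C(x)$. □

**Lemma 3** (Monotone limits) *Let $\mathcal A$ be a nonempty totally ordered family of nonempty closed convex sets, and put $M=\bigcup_{C\in\mathcal A}N_C$.*

(i) *If $D=\overline{\bigcup\mathcal A}$, then $N_D$ lies in the norm closure of $M$.*

(ii) *If $D=\bigcap\mathcal A\neq\emptyset$, then every element of $N_D$ is a limit, in the sense of (1), of a net in $M$. It is a norm limit if $X$ is reflexive.*

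*Proof* Let $(x,p)\in N_D$ and $\varepsilon>0$.

(i) Choose $a\in C\in\mathcal A$ with $\|a-x\|\le\varepsilon^2/(1+\|p\|)$. Then $\langle p,\cdot-a\rangle\le\varepsilon^2$ on $C$, and (F1) applies.

(ii) Let $Q$ be the set of $q\in X^*$ such that $\langle q,\cdot-x\rangle\le\varepsilon^2$ on some $C\in\mathcal A$. This set is convex and contains $0$. If $p$ were outside its weak$^*$ closure, there would be $h\in X$ with
$$\langle q,h\rangle\le\varepsilon^2<\langle p,h\rangle\quad\text{for all }q\in Q.$$
The bipolar theorem would then give $x+h\in C$ for every $C\in\mathcal A$, contradicting $p\in N_D(x)$.

So every weak$^*$ neighbourhood $V$ of $p$ contains some $q\in Q$. By (F1) there is $(x',p')\in M$ with $\|x'-x\|\le\varepsilon$ and $\|p'-q\|\le\varepsilon$. Moreover,
$$0\le\langle p',x'-x\rangle=\langle q,x'-x\rangle+\langle p'-q,x'-x\rangle\le2\varepsilon^2 .$$
These pairs, indexed by $(V,\varepsilon)$, form the required net. If $X$ is reflexive, the weak$^*$ and norm closures of $Q$ coincide, so $q$ can be taken close to $p$ in norm. □

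### 3.2 Unions of Normal Cone Maps

By Lemma 1, every limiting normal operator is a union of normal cone maps. In the following converse, the sets forming the union are not assumed to be nested.

**Theorem 1** (Characterization in Banach spaces)

(a) *For every $f\in\mathcal Q(X)$, the operator $N_f^l$ is the norm closure of $N_f$. It is cyclically quasimonotone, $*$-outer semicontinuous and a union of normal cone maps.*

(b) *Let $X$ be separable. Every cone-valued operator that is quasimonotone, $*$-outer semicontinuous and a union of normal cone maps is a limiting normal operator. If $X$ is also reflexive, outer semicontinuity may replace $*$-outer semicontinuity.*

(c) *If $X$ is not separable, some operator with the properties listed in* (b) *is not a limiting normal operator.*

Two lemmas prepare the proof.

**Lemma 4** *Let $C$ be closed and convex, $x\in C$ and $y\notin C$. Let $a$ be the point of $[x,y]\cap C$ nearest to $y$. Then there are $(x',p)\in N_C$ with $x'$ arbitrarily close to $a$ and $\langle p,y-x'\rangle>0$.*

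*Proof* For $0<\lambda\le1$ put $z=a+\lambda(y-a)\notin C$, and apply (F2) to $\phi=\|\cdot-z\|$. The resulting point $x'$ satisfies $\|x'-a\|\le2\lambda\|y-a\|$. The sum rule of convex analysis gives $p=-j-\frac12b\in N_C(x')$, where $\langle j,x'-z\rangle=\|x'-z\|$ and $\|b\|\le1$. Thus $\langle p,z-x'\rangle>0$. Since $\langle p,a-x'\rangle\le0$ and $z\in\,]a,y]$, we obtain $\langle p,y-x'\rangle>0$. □

The first half of the next proof adapts the argument of [1] for quasimonotone subdifferentials. The second half is a classical additivity property of normal cones; see [17]. Convex unions of sublevel sets were studied in [11].

**Lemma 5** (Uncrossing) *Let $C,D$ be nonempty closed convex sets such that $N_C\cup N_D$ is quasimonotone. Then $C\cup D$ is convex, $C\cap D\neq\emptyset$, and*
$$N_{C\cup D}\cup N_{C\cap D}\subset N_C\cup N_D .$$

*Proof* Suppose $x\in C$, $y\in D$ and some point of $[x,y]$ lies outside $C\cup D$. Then $y\notin C$, and the point $a$ of Lemma 4 is not in $D$. So there is $(x',p)\in N_C$ with $x'\notin D$ and $\langle p,y-x'\rangle>0$.

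Let $b$ be the point of $[y,x']\cap D$ nearest to $x'$. Then $b\neq x'$, so $\langle p,b-x'\rangle>0$. Lemma 4, applied to $D$, yields $(y',q)\in N_D$ with $\langle q,x'-y'\rangle>0$ and with $y'$ so close to $b$ that $\langle p,y'-x'\rangle>0$. This contradicts quasimonotonicity.

Hence $C\cup D$ is convex. By connectedness, every segment from $C$ to $D$ meets $C\cap D$.

The inclusion for $N_{C\cup D}$ is immediate. Let $x\in C\cap D$ and $p\notin N_C(x)\cup N_D(x)$. Then $\langle p,\cdot-x\rangle$ is positive at some $c\in C$ and at some $d\in D$. It is therefore positive at a point of $[c,d]\cap C\cap D$, so $p\notin N_{C\cap D}(x)$. □

*Proof of Theorem 1* (a) By Lemmas 1 and 2, it only remains to place $N_f^l$ in the norm closure of $N_f$. The maps $N_X$ and $N_{[f\le t]}$ are contained in $N_f$. The map $N_{\overline{[f<t]}}$ lies in the closure of $N_f$ by Lemma 3(i).

(b) Let $T$ be such an operator, and let $\mathcal F$ be the family of all nonempty closed convex sets $C$ with $N_C\subset T$. Then $X\in\mathcal F$ and $T=\bigcup_{C\in\mathcal F}N_C$. By Lemma 5, $\mathcal F$ is stable under finite unions and intersections.

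Choose a maximal chain $\mathcal C\subset\mathcal F$. The closed union of a nonempty subfamily of $\mathcal C$ belongs to $\mathcal F$ by Lemma 3, and so does its intersection if nonempty. These sets are comparable with every member of $\mathcal C$, so maximality makes $\mathcal C$ complete. By Lemma 1(ii), it suffices to prove $T\subset N_{\mathcal C}$.

Let $(x,p)\in N_D$ with $D\in\mathcal F$. If $C\in\mathcal C$ does not contain $x$, the convex set $C\cup D$ coincides with $D$ near $x$. Hence $p\in N_{C\cup D}(x)$. Consequently,
$$\langle p,\cdot-x\rangle\le0\quad\text{on }A(x)\cup D. \tag{4}$$
Consider the set $G=A(x)\cup(C(x)\cap D)$. It belongs to $\mathcal F$ and lies between $A(x)$ and $C(x)$. Every member of $\mathcal C$ is contained in $A(x)$ or contains $C(x)$, so $G\in\mathcal C$ by maximality. Since $x\in G$, we get $G=C(x)$. Now (4) shows that $p\in N_{C(x)}(x)$.

(c) An obstruction to integration in a nonseparable Hilbert space appears in [8, Proposition 2.13]. In any nonseparable $X$, choose recursively, for $\alpha<\omega_1$,
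$$e_\alpha\notin X_\alpha:=\overline{\operatorname{span}}\{e_\beta:\beta<\alpha\}.$$
The spaces $X_\alpha$, their union (which is closed) and $X$ form a complete chain $\mathcal C$. By Lemma 2, $N_{\mathcal C}$ has the properties in (b).

Suppose $N_{\mathcal C}=N_f^l$. For $\alpha<\beta$, some $p\in X_{\alpha+1}^\perp\subset N_f^l(e_\alpha)$ satisfies $\langle p,e_\beta-e_\alpha\rangle>0$. Thus $e_\beta\notin S_f^l(e_\alpha)$, which gives
$$S_f^l(e_\alpha)\subsetneq S_f^l(e_\beta),\qquad f(e_\alpha)\le f(e_\beta).$$
By (2), each value of $f$ accounts for at most two limiting sublevel sets, so $f(e_\alpha)<f(e_{\alpha+2})$. As $\alpha$ runs through the countable limit ordinals, the intervals $]f(e_\alpha),f(e_{\alpha+2})[$ are nonempty and disjoint. There are uncountably many of them, which is impossible. □

### 3.3 One-Way Loops

To apply Theorem 1 one must exhibit convex sets whose normal cone maps fill the operator. In a Hilbert space this can be replaced by a condition on the graph alone.

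**Definition 1** (One-way loop) Let $T:H\rightrightarrows H$ be cone-valued.

- A *contact* of $T$ is a pair $(y,u)$ with $\|u\|=1$ and $u\in T(y-u)$. The set of points $y$ occurring in contacts is denoted by $E_T$.
- An oriented segment $[a,b]$, $a\neq b$, is *descending* if $\langle u,b-a\rangle<0$ for every contact $(y,u)$ with $y\in[a,b]$.
- A *descending path* is a polygonal path with at least one edge, all of whose edges are descending.
- A *one-way loop* is a closed descending path that meets $E_T$.

Note that a segment missing $E_T$ is descending in both directions. For $T=N_C\cup N_H$, the set $E_T$ consists of the points at distance $1$ from $C$, and descending paths cross it only towards $C$. We can now state the main result.

**Theorem 2** (Characterization in Hilbert spaces) *Let $H$ be a separable Hilbert space and let $T:H\rightrightarrows H$ be cone-valued. Then $T=N_f^l$ for some lower semicontinuous quasiconvex $f:H\to\mathbb R$ if and only if*

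(i) *$T$ is quasimonotone,*

(ii) *$T$ is outer semicontinuous,*

(iii) *$T$ has no one-way loop.*

*The necessity of* (i)–(iii) *does not require separability.*

For $H=\mathbb R^m$, the necessity of (i) and (ii) is [3, Theorem 3(ii),(iii)]. The proof of Theorem 2 rests on two lemmas and a proposition. We write $d_C$ for the distance function of a set $C$.

**Lemma 6** *Let $T$ be cone-valued, and let $C$ be a nonempty closed convex set with $N_C\subset T$. If $[a,b]$ is descending and $d_C(a)\le1$, then $d_C<1$ on $]a,b]$.*

*Proof* Let $d_C(y)=1$ and let $x$ be the projection of $y$ onto $C$. Then $d_C$ is differentiable at $y$ with gradient $u=y-x$, and $(y,u)$ is a contact. So $\phi(\lambda)=d_C(a+\lambda(b-a))$ has negative derivative at every $\lambda\in[0,1]$ where it equals $1$. Hence $\phi(\lambda)<1$ for small $\lambda>0$. It cannot return to $1$, since its derivative at the first return would be nonnegative. □

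**Lemma 7** (Parallel field) *Let $T$ be cone-valued, quasimonotone and outer semicontinuous, and put*
$$\widehat E=\{(x+ru,r):(x,u)\in T,\ \|u\|=1,\ r>0\}.$$
*Then the formula $\nu(x+ru,r)=u$ defines a map on $\widehat E$, and*
$$\min\{r,r'\}\,\|\nu(y,r)-\nu(y',r')\|^2\le2\big(\|y-y'\|+|r-r'|\big). \tag{5}$$
*The set $\widehat E$ is closed in $H\times\,]0,\infty[$. Moreover, a descending segment remains descending under small perturbations of its endpoints.*

*Proof* Let $y=x+ru$ and $y'=x'+r'u'$, where $(x,u),(x',u')\in T$ and $u,u'$ are unit vectors. Then
$$\langle u,x'-x\rangle=\langle u,y'-y\rangle+r-r'+\tfrac{r'}2\|u-u'\|^2, \tag{6}$$
and a symmetric identity holds for $\langle u',x-x'\rangle$. By quasimonotonicity, one of these two numbers is nonpositive. This shows that $\nu$ is well defined and satisfies (5).

If $(y_k,r_k)\in\widehat E$ tends to $(y,r)$ with $r>0$, then $\nu(y_k,r_k)$ is a Cauchy sequence by (5). Since the graph of $T$ is closed, $(y,r)\in\widehat E$.

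In particular, $E_T$ is closed and $\nu(y):=\nu(y,1)$ is continuous on it. Suppose $a_k\to a$, $b_k\to b$, and there are points $y_k\in[a_k,b_k]\cap E_T$ with $\langle\nu(y_k),b_k-a_k\rangle\ge0$. A subsequence of $(y_k)$ converges to some $y\in[a,b]\cap E_T$, and $\langle\nu(y),b-a\rangle\ge0$. Thus $[a,b]$ is not descending. □

**Proposition 1** *Let $H$ be any Hilbert space, and let $T$ be cone-valued and satisfy* (i)–(iii). *For every $(x_0,u_0)\in T$ with $\|u_0\|=1$, there is a closed convex set $C$ with $(x_0,u_0)\in N_C\subset T$.*

*Proof* Put $y_0=x_0+u_0$, and let $R$ be the set of endpoints of descending paths starting at $y_0$. By Lemma 7, $R$ is open. By (iii), $y_0\notin R$. Continuity of $\nu$ gives $y_0-tu_0\in R$ for small $t>0$. Hence $y_0$ belongs to $\Gamma:=\overline R\setminus R$.

*Step 1: $\Gamma\subset E_T$, and for $y\in\Gamma$, $h\in H$ and all sufficiently small $t>0$,*
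$$\langle\nu(y),h\rangle<0\ \Rightarrow\ y+th\in R,\qquad \langle\nu(y),h\rangle>0\ \Rightarrow\ y+th\notin\overline R. \tag{7}$$

Suppose $y\in\Gamma\setminus E_T$. A ball around $y$ misses $E_T$, so a descending segment leads from a point of $R$ to $y$. This contradicts $y\notin R$.

Now put $u=\nu(y)$ and choose $\varepsilon>0$ with $|\langle u,h\rangle|>\varepsilon\|h\|$. Take an open ball $U$ around $y$ such that $\|\nu-u\|<\varepsilon$ on $U\cap E_T$. Every segment $[a,b]\subset U$ with $\langle u,b-a\rangle<-\varepsilon\|b-a\|$ is descending. Let $z=y+th\in U$.

If $\langle u,h\rangle<0$, then $[a,z]$ is descending for $a\in R$ close to $y$, so $z\in R$. If $\langle u,h\rangle>0$ and $z\in\overline R$, then $[a,y]$ is descending for $a\in R$ close to $z$. This again contradicts $y\notin R$.

*Step 2: the signed distance.* Put $s=-d_\Gamma$ on $R$ and $s=d_\Gamma$ on $H\setminus R$. This function is $1$-Lipschitz, negative exactly on $R$, and positive exactly off $\overline R$. Let
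$$W=\{z:s(z)>-1,\ s(z)\neq0\}.$$

Suppose $z\in W$ has a nearest point $y\in\Gamma$. The open ball with centre $z$ and radius $|s(z)|$ misses $\Gamma$. It therefore lies in $R$ if $s(z)<0$, and outside $\overline R$ if $s(z)>0$. This ball contains $y+th$ for small $t>0$ whenever $\langle z-y,h\rangle>0$. Comparing with (7), we obtain $z-y=s(z)\nu(y)$. Thus
$$z=(y-\nu(y))+(1+s(z))\nu(y),$$
so $(z,1+s(z))\in\widehat E$ and $\nu(z,1+s(z))=\nu(y)$.

By (F3), such points $z$ are dense in the open set $W$. Lemma 7 lets us pass to the limit. Hence
$$n(z):=\nu(z,1+s(z))$$
is defined and continuous on all of $W$, and
$$\pi(z):=z-s(z)n(z)\in\Gamma,\qquad\nu(\pi(z))=n(z). \tag{8}$$

For $z,z'\in W$ it follows that
$$s(z')^2\le\|z'-\pi(z)\|^2=s(z)^2+2s(z)\langle n(z),z'-z\rangle+\|z'-z\|^2 .$$
Exchanging $z$ and $z'$ and using the continuity of $sn$, we see that $s^2$ is Fréchet differentiable on $W$ with gradient $2sn$. Therefore $\nabla s=n$ on $W$.

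*Step 3: for $y\in\Gamma$ and $u=\nu(y)$,*
$$s(y+tu)=t\quad\text{for all }t\ge-1. \tag{9}$$

Put $w(t)=s(y+tu)$, so that $|w(t)|\le|t|$. By (7), there are maximal nonempty intervals $]0,t_+[$, on which $w>0$, and $]t_-,0[\,\subset\,]-1,0[$, on which $w<0$. On both intervals $y+tu\in W$.

Since $\nu(y+tu,1+t)=u$, inequality (5) with radii $1+t$ and $1+w(t)$ gives, on both intervals,
$$0\le1-w'(t)=\tfrac12\|n(y+tu)-u\|^2\le\frac{|t-w(t)|}{\min\{1,1+t\}} .$$
The function $t-w(t)$ is Lipschitz and vanishes at $0$. By Gronwall's lemma it vanishes on both intervals. Maximality then forces $t_+=\infty$ and $t_-=-1$, and (9) follows by continuity.

*Step 4: the convex set.* Let $y\in\Gamma$. By (9), for each $t>0$ the open ball with centre $y+t\nu(y)$ and radius $t$ misses $\overline R$. The union of these balls is an open half-space, so
$$\langle\nu(y),z-y\rangle\le0\quad\text{for all }z\in\overline R,\ y\in\Gamma. \tag{10}$$
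Define the closed convex set
$$C=\{z:\langle\nu(y),z-(y-\nu(y))\rangle\le0\ \ \forall y\in\Gamma\}.$$
If $s(z)\le-1$, then $z+\nu(y)\in\overline R$ for all $y\in\Gamma$, and (10) gives $z\in C$. By (9), this applies to each point $y-\nu(y)$ with $y\in\Gamma$. Consequently,
$$(y-\nu(y),\nu(y))\in N_C\cap T\quad\text{for all }y\in\Gamma. \tag{11}$$
In particular, $(x_0,u_0)\in N_C$.

Finally, let $(x,p)\in N_C$ with $p\ne0$, and put $z=x+p$. Then $z\notin C$, so $s(z)>-1$. Set $y=\pi(z)$ if $s(z)\neq0$, and $y=z$ otherwise. By (8),
$$z=(y-\nu(y))+(1+s(z))\nu(y).$$
By (11), $y-\nu(y)$ is the projection of $z$ onto $C$, and this projection is $x$. Thus $p=(1+s(z))\nu(y)\in T(x)$. Since also $0\in T(x)$ for every $x$, we conclude that $N_C\subset T$. □

*Proof of Theorem 2* Let $T=N_f^l$. Properties (i) and (ii) follow from Theorem 1(a). Suppose a closed descending path passes through $y\in E_T$. After subdividing an edge, we may take $y$ as its first and last vertex. Write $y=x+u$, where $\|u\|=1$ and $(x,u)\in N_C$ for some $C\in\mathcal C_f$. Then $d_C(y)=1$. Applying Lemma 6 to the successive edges gives $d_C(y)<1$, a contradiction. This proves (iii).

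Conversely, assume (i)–(iii). By Proposition 1 and the inclusion $N_H\subset T$, the operator $T$ is a union of normal cone maps. Since $H$ is separable and reflexive, Theorem 1(b) completes the proof. □

*Remark 1* By Lemma 1(ii), the function in Theorem 2 can be chosen with $N_f=N_f^l$. So (i)–(iii) also characterize the outer semicontinuous operators of the form $N_f$, $f\in\mathcal Q(H)$. We do not claim that the function is continuous, and it need not be unique up to an increasing transformation; see [8, Remark 1.4].

## 4 Stability Rules for Limiting Normal Operator

One-way loops survive small perturbations. This yields two rules.

**Corollary 1** (Unions) *Let $H$ be a separable Hilbert space and let $(f_i)_{i\in I}$ be a nonempty family in $\mathcal Q(H)$. The norm closure of $\bigcup_iN_{f_i}^l$ is a limiting normal operator if and only if $\bigcup_iN_{f_i}^l$ is quasimonotone.*

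*Proof* Necessity is clear. If the union is quasimonotone, its closure $T$ is cone-valued, quasimonotone and outer semicontinuous.

Suppose $T$ has a one-way loop passing through $x+u$, where $(x,u)\in T$ and $\|u\|=1$. Choose $(x_k,p_k)\in N^l_{f_{i_k}}$ converging to $(x,u)$, and translate the loop by
$$h_k=x_k+p_k/\|p_k\|-x-u\longrightarrow0. \tag{12}$$
By Lemma 7, for large $k$ the translated loop is descending for $T$, and hence for $N^l_{f_{i_k}}$. It passes through a contact point of $N^l_{f_{i_k}}$, which Theorem 2 forbids. So $T$ satisfies (i)–(iii). □

**Corollary 2** (Compactness) *For every sequence $(f_k)$ in $\mathcal Q(\mathbb R^m)$, a subsequence of $(N_{f_k}^l)$ converges graphically to $N_f^l$ for some $f\in\mathcal Q(\mathbb R^m)$.*

*Proof* All the graphs contain $\mathbb R^m\times\{0\}$. So, after passing to a subsequence, they converge in the Painlevé–Kuratowski sense to a closed set $T$ [16, Theorem 4.18]. The operator $T$ is cone-valued and quasimonotone.

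Suppose $T$ has a one-way loop. Translate it as in (12), now with $(x_k,p_k)\in N^l_{f_k}$. By Theorem 2, the translated loop is not descending for $N^l_{f_k}$. So there is an edge $[a,b]$ such that, for infinitely many $k$, the operator $N^l_{f_k}$ has a contact $(y_k,u_k)$ with
$$y_k\in[a,b]+h_k,\qquad\langle u_k,b-a\rangle\ge0 .$$
A cluster point of these pairs is a contact of $T$ showing that $[a,b]$ is not descending. This contradiction proves (iii) for $T$, and Theorem 2 applies. □

## 5 Relationship with Cyclic Quasimonotonicity

By Theorems 1 and 2, conditions (i)–(iii) imply cyclic quasimonotonicity on a separable Hilbert space. In the other direction, cyclic quasimonotonicity excludes the one-way loops whose vertices all lie in $E_T$. Indeed, let $(y_j,u_j)$ be contacts at the successive vertices of such a loop, and put $x_j=y_j-u_j$. Identity (6) gives
$$\langle u_j,x_{j-1}-x_j\rangle=\langle u_j,y_{j-1}-y_j\rangle+\tfrac12\|u_j-u_{j-1}\|^2>0\quad\text{for all }j. \tag{13}$$
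Other one-way loops need not be excluded. Hence the condition used in [8] cannot replace (iii).

*Example 1* On $\mathbb R^2$, let $T(0)=\mathbb R_+e_1$ and $T(x)=\{0\}$ for $x\neq0$. This operator is outer semicontinuous and cyclically quasimonotone, and its values are closed convex cones. Here $E_T=\{e_1\}$. A triangle with an edge running from $2e_1$ to $0$ is a one-way loop, so $T$ is not a limiting normal operator.

Finally, the number of edges in (iii) cannot be bounded, even in the plane.

*Example 2* Fix $n\ge3$ and let $J$ be the rotation of $\mathbb R^2$ by $\pi/n$. By a result of Asplund (see [4]),
$$\sum_j\langle Jx_j,x_{j+1}-x_j\rangle\le0 \tag{14}$$
for every cycle of at most $n$ points. Put $T(0)=\mathbb R^2$ and $T(x)=\mathbb R_+Jx$ for $x\neq0$. The operator $T$ is outer semicontinuous. It is quasimonotone, because $J$ is monotone and $\langle Jx,x\rangle\ge0$. By rotation invariance, $E_T=\{y:\|y\|\ge1\}$.

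Lemma 6 with $C=\{0\}$ shows that every one-way loop lies outside the closed unit disc. Its vertices therefore lie in $E_T$ and satisfy (13), with $u_j$ a positive multiple of $Jx_j$. By (14), the loop has more than $n$ edges.

On the other hand, let $x_j$ be the vertices of a regular $k$-gon inscribed in the unit circle, with $k>n$, ordered in the sense of $J$. Then
$$\langle Jx_j,x_{j+1}-x_j\rangle=\cos\Big(\frac{2\pi}k-\frac\pi n\Big)-\cos\frac\pi n>0 .$$
Thus $T$ is not cyclically quasimonotone. It is therefore not a limiting normal operator, although it satisfies (i) and (ii) and has no one-way loop with at most $n$ edges.
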